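\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{define}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\var}{\mathrm{var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ratio}{\mathrm{ratio}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Hypergraph $p$-Normalized Cut:\\ A Tight Integrality Gap and the Exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito, Mandic and Suzuki defined a hypergraph $p$-Laplacian and a $p$-normalized cut, and relaxed the cut problem to a second eigenvalue problem.
We determine how much this relaxation can lose.
For each fixed $p\ge1$, its worst-case integrality gap over connected weighted hypergraphs with at most $n$ nodes is $\Theta(n^{\max\{p-1,\,1-p/2\}})$.
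Thresholding an exact second eigenvector has a worst-case approximation ratio of the same order.
Hence the relaxation does not become exact as $p\to1$, unlike that of the edgewise graph $p$-Laplacian. Its worst case is smallest at $p=4/3$, where the gap is $\Theta(n^{1/3})$.
The upper bound allows edges of any size, and the gap is attained by unweighted regular hypergraphs with edges of at most three nodes.
We also find the tight dependence on the largest number $\kappa$ of edges at a node.
Even if $p$ is chosen separately for each hypergraph, the worst-case gap is $\Theta(\min\{\sqrt{\kappa},n^{1/3}\})$.
\end{abstract}

\section{Introduction}

Spectral clustering replaces a cut problem by the minimization of a Rayleigh quotient, and recovers a cut by thresholding the minimizer~\cite{SM}.
For the standard Laplacian this can give a poor cut~\cite{GM}, which is a main reason for interest in $p$-Laplacians.
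When the energy is a sum of $p$-th powers over the edges, the second eigenvalue tends to the Cheeger constant as $p\to1$~\cite{BH}, and the relaxation is exact at $p=1$~\cite{SB}.
Exactness extends to hypergraph energies built from Lov\'asz extensions~\cite{HSJR,LM}.
For these operators, a tighter relaxation is obtained by taking $p$ close to $1$.

Saito, Mandic and Suzuki~\cite{SMS} constructed a different hypergraph $p$-Laplacian, extending the discrete geometry of Zhou and Sch\"olkopf~\cite{ZS}.
Their gradient compares the value at a node with the mean value on each incident edge, and their energy sums $p$-th powers of Euclidean gradient norms over the nodes.
They associated a $p$-normalized cut with this energy and relaxed it to the second eigenvalue.
They gave no bound on the loss in the relaxation, and they asked how $p$ should be chosen when no labels are available.

In this paper, we determine the worst-case loss for every $p\ge1$, up to a factor that depends only on $p$.
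On connected weighted hypergraphs with at most $n$ nodes, the integrality gap has order
\[
n^{1-p/2}\quad\text{for }1\le p\le 4/3,\qquad\qquad n^{p-1}\quad\text{for }p\ge4/3 .
\]
The second expression is the familiar loss on a long cycle.
The first has another cause: a node that sits at the mean of an edge receives no gradient from it, but does receive one when the edge is cut.
Our main theorem shows that the two losses cannot be multiplied together.
It has no logarithmic factor, even at $p=4/3$, and no dependence on the weights or the edge sizes.

We then give one family of examples that matches the upper bound in all regimes.
This yields a worst-case answer to the question about $p$, when each relaxation is compared with its own cut objective.
If every node lies in at most $\kappa$ edges, then up to constant factors $p=1$ is optimal for $\kappa\le n^{2/3}$ and $p=4/3$ is optimal for $\kappa\ge n^{2/3}$.
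Letting $p$ depend on the hypergraph does not improve the worst case.
{\it The proofs are collected in the Appendix.}

\section{Relaxed Cut on Hypergraphs}

\subsection{Preliminary Definitions}

A hypergraph $G=(V,E,w)$ has $n\ge2$ nodes. Each edge $e\subset V$ has size $\delta_e\ge2$ and weight $w(e)>0$.
All hypergraphs in this paper are finite, undirected and connected.
The degree of a node is $d(v)=\sum_{e\ni v}w(e)$, and $\mathrm{vol}(A)=\sum_{v\in A}d(v)$.
We write $\kappa$ for an upper bound on the number of edges containing any one node.
If the edges are the attribute values of a categorical dataset, as in the experiments of~\cite{SMS}, we may take $\kappa$ to be the number of attributes.

The operators of~\cite{SMS} act on a function $\psi$ on $V$. We express them through $f(v)=\psi(v)/\sqrt{d(v)}$.
Let $\bar f_e=\delta_e^{-1}\sum_{v\in e}f(v)$.
After summing over the orderings of each edge, their gradient norm and $p$-Dirichlet sum become
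\begin{align}
\label{energy}
\|\nabla f(v)\|^2=\sum_{e\ni v}a_e\,(f(v)-\bar f_e)^2,\qquad
a_e=\frac{w(e)\delta_e}{\delta_e-1},\qquad
S_p(f)=\sum_{v\in V}\|\nabla f(v)\|^p .
\end{align}
In particular, a pair $\{v,u\}$ and a triple $\{v,u,u'\}$ of unit weight contribute, respectively,
\begin{align}
\label{small}
\tfrac12\,(f(v)-f(u))^2\qquad\text{and}\qquad \tfrac16\,(2f(v)-f(u)-f(u'))^2
\end{align}
to $\|\nabla f(v)\|^2$.

\subsection{The $p$-Normalized Cut and Its Relaxation}

Let $m(v)=d(v)^{p/2}$ and $m(A)=\sum_{v\in A}m(v)$. For nonconstant $f$ we put
\[
\var_p(f)=\min_{c\in\mathbb{R}}\sum_{v\in V}m(v)|f(v)-c|^p,\qquad
R_p(f)=\frac{S_p(f)}{\var_p(f)},\qquad \lambda_p=\min_f R_p(f)>0 .
\]
This is the relaxed problem of~\cite{SMS}, where the quotient is written $R_p^{(2)}$ and its minimum is identified with the second $p$-eigenvalue.
We only use the variational definition, and we call any minimizer a {\it second $p$-eigenvector}.

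A {\it cut} is a nonempty proper subset $A\subset V$.
It is a {\it threshold cut} of $f$ if it equals $\{f>t\}$ or $\{f<t\}$ for some $t$.
If $m(A)\le m(V)/2$, then
\begin{align}
\label{varset}
2^{1-p}m(A)\le\var_p(\one_A)\le m(A),
\end{align}
and the second inequality holds for every cut.

\begin{define}
The $p$-normalized cut value of $A$ is $N_p(A)=R_p(\one_A)$, and $N_p^*$ is its minimum over all cuts.
The integrality gap and the approximation ratio of thresholding are
\[
\gap_p(G)=\frac{N_p^*}{\lambda_p},\qquad
\ratio_p(G)=\max_f\,\min_A\frac{N_p(A)}{N_p^*},
\]
where $f$ ranges over the second $p$-eigenvectors and $A$ over the threshold cuts of $f$.
\end{define}
Both quantities are at least $1$.
The value $N_2(A)$ is the ordinary normalized cut of the graph with weights $w(u,v)=\sum_{e\ni u,v}w(e)/(\delta_e-1)$.

{\bf Remark 1.}
The cut problem in~\cite{SMS} centers the indicator at $c=\mathrm{vol}(A)/\mathrm{vol}(V)$ instead of at the best $c$.
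We use the best $c$ so that the discrete and relaxed problems have the same objective.
Theorems~\ref{upper}, \ref{lower} and~\ref{round} also hold with the other centering.
Indeed, it can only decrease $N_p(A)$, and the lower bounds on cut values in those theorems use only that the denominator is at most $m(V)$.

\section{Upper Bound by Thresholding}

Define
\[
\Gamma_p(n,\kappa)=n^{p-1}\max\bigl\{1,\ \bar\kappa^{\,2-3p/2}\bigr\},\qquad \bar\kappa=\min\{\kappa,n\}.
\]
We always have $\Gamma_p(n,\kappa)\le n^{\max\{p-1,\,1-p/2\}}$, with equality if $\kappa\ge n$.

\begin{theorem}
\label{upper}
For each $p\ge1$ there is a constant $C_p$ with the following property.
Let $G$ have $n$ nodes, each in at most $\kappa$ edges, with arbitrary weights and edge sizes.
Then every nonconstant $f$ has a threshold cut $A$ with
\[
N_p(A)\le C_p\,\Gamma_p(n,\kappa)\,R_p(f).
\]
In particular, $\gap_p(G)$ and $\ratio_p(G)$ are at most $C_p\Gamma_p(n,\kappa)$.
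\end{theorem}

As in proofs of Cheeger's inequality, we average over the threshold.
We first discard the thresholds near which the values of $f$ accumulate.
The main remaining difficulty comes from nodes that lie near the mean of a cut edge, since their cost must be paid by the other nodes of that edge.
At $p=4/3$ all length scales contribute with the same coefficient, and treating them one at a time would lose a power of $\log n$.
The next lemma avoids this loss.

Let $s$ range over the integer powers of $2$, and put
\[
\nu_e(s)=\#\{u\in e:\ |f(u)-\bar f_e|\ge s\},\qquad
\pi_e(s)=\frac{a_e\,s^2\,\nu_e(s)^2}{\delta_e}.
\]
A {\it dyadic interval of scale $s$} is an interval $I=[b,b+s/2)$ with $b\in(s/2)\mathbb{Z}$.
For such an interval, let $\Pi_I=\sum_{e:\,\bar f_e\in I}\pi_e(s)$.

\begin{lemma}
\label{packing}
For $1<p<2$ there is a constant $C_p$ such that, for all $G$ and $f$,
\[
\sum_I\Pi_I^{p/2}\le C_p\,S_p(f),
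\]
where $I$ ranges over the dyadic intervals of all scales.
\end{lemma}
The lemma rests on the identity $\sum_{u\in e}(f(u)-\bar f_e)=0$.
Because of it, every edge places energy on both sides of its mean, and the sum over scales can be made to telescope.

\section{Lower Bounds}

\subsection{A Chain of Books}

\begin{define}
Let $L\ge1$ be an integer and let $k\ge2$ be even.
A block is a complete graph on $2k+1$ nodes, $k$ of which are called pages, with a perfect matching of the pages removed.
The unweighted hypergraph $H_{L,k}$ consists of disjoint blocks $B_0,\dots,B_{L+1}$, further nodes $h_0,\dots,h_L$ called hubs, and one further edge for each page $v$:
\[
\{h_0,v\}\ \text{ if } v\in B_0,\qquad
\{h_{i-1},v,h_i\}\ \text{ if } v\in B_i,\ 1\le i\le L,\qquad
\{h_L,v\}\ \text{ if } v\in B_{L+1}.
\]
The $k$ further edges that meet a block form its book.
\end{define}
The hypergraph $H_{L,k}$ is connected and $2k$-regular, and has between $2Lk$ and $9Lk$ nodes.

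\begin{theorem}
\label{lower}
There is an absolute constant $c>0$ such that, for all $L$, $k$ and all $p\ge1$,
\[
\gap_p(H_{L,k})\ge c^p\,L^{p-1}\max\{1,k^{1-p/2}\}.
\]
\end{theorem}

To see where the factors come from, let $f$ increase linearly along the hubs, and place each inner block halfway between its two hubs.
Spreading the increase over $L$ steps saves a factor $L^{p-1}$ compared with a single jump.
Moreover, the pages have zero gradient, so a unit step across a book costs about $k^{p/2}$, whereas cutting the book costs about $k+k^{p/2}$.
The number of nodes is of order $Lk$, and the exponents $p-1$ and $1-p/2$ agree at $p=4/3$.

\subsection{Thresholding the Second Eigenvector}

A large gap does not by itself show that the eigenvector leads to a bad cut.
For this we follow the idea of Guattery and Miller~\cite{GM} of adding a good cut in a direction that the eigenvector ignores.
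Let $H'_{L,k}$ consist of two copies of $H_{L,k}$, with each hub joined to its copy by an edge of weight $k(M/L)^2$.

\begin{theorem}
\label{round}
There are absolute constants $M\ge1$ and $c>0$ such that the following holds for all $L\ge M$, all even $k\ge2$ and all $p,q\ge1$.
Every threshold cut $A$ of every second $p$-eigenvector of $H'_{L,k}$ satisfies
\[
N_q(A)\ge c^q\,L^{q-1}\max\{1,k^{1-q/2}\}\;N_q^* .
\]
\end{theorem}

\subsection{The Case of Standard Graphs}

Weighted graphs can reproduce the worst gap in terms of $n$. Unweighted graphs cannot when $p<4/3$, so the triples in $H_{L,k}$ are needed.

\begin{proposition}
\label{graphs}
Let $1\le p\le2$.
\begin{enumerate}
\item[(a)] For each $k\ge2$ there is a weighted graph on $3k$ nodes with $\gap_p\ge c\,k^{1-p/2}$, where $c>0$ is an absolute constant.
\item[(b)] Every simple unweighted graph on $n$ nodes with maximum degree $\kappa$ has $\gap_p\le C_p\,n^{p-1}(1+\ln\kappa)^{1-p/2}$.
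\end{enumerate}
\end{proposition}

\section{Choice of the Parameter $p$}

\subsection{Worst-Case Optimal Exponents}

Let $\mathcal{G}(n,\kappa)$ be the class of hypergraphs with at most $n$ nodes, each in at most $\kappa$ edges.

\begin{corollary}
\label{best}
Let $\kappa\ge5$, and let $n$ exceed a suitable absolute constant.
Let $X_p$ denote either $\gap_p$ or $\ratio_p$, and let $G$ range over $\mathcal{G}(n,\kappa)$.
\begin{enumerate}
\item[(a)] For each $p\ge1$ we have $\sup_G X_p(G)=\Theta(\Gamma_p(n,\kappa))$, with constants depending only on $p$.
\item[(b)] There are absolute constants $c,C>0$ such that
\[
c\min\{\sqrt\kappa,n^{1/3}\}\ \le\ \sup_G\,\inf_{p\ge1}X_p(G)\ \le\ \inf_{p\ge1}\,\sup_G X_p(G)\ \le\ C\min\{\sqrt\kappa,n^{1/3}\}.
\]
The last bound is achieved by $p=1$ if $\kappa\le n^{2/3}$, and by $p=4/3$ otherwise.
\item[(c)] There is one $G\in\mathcal{G}(n,5)$ on which, for every $p\ge1$, every threshold cut $A$ of every second $p$-eigenvector has $N_2(A)\ge c\,nN_2^*$.
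\end{enumerate}
\end{corollary}

Parts (a) and (b) compare each relaxation with its own objective $N_p$.
Part (c) fixes the ordinary normalized cut as the objective.
Since Theorem~\ref{upper} gives the ratio $O(n)$ at $p=2$, no choice of $p$ improves the order of the worst case for that objective.

\subsection{Comparison to Existing Bounds}

The results of~\cite{BH,SB,HSJR,LM} concern energies that are sums over edges.
At $p=1$ those energies satisfy a coarea formula, and the gap is $1$.
Theorem~\ref{lower} shows that for the energy~\eqref{energy}, any substitute for that formula must lose a factor of order $\sqrt n$.
Saito and Herbster~\cite{SH} study a general class of hypergraph $p$-Laplacians defined from gradients, and give Cheeger-type inequalities for it.
Our question is instead the loss with respect to the $p$-normalized cut, as a function of the size of the hypergraph.
We know of no earlier tight bound for this quantity when $p\ne2$.

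On graphs, $S_p(\one_A)$ is a two-sided version of the boundary measures of Talagrand~\cite{T} and of Houdr\'e and Tetali~\cite{HT}.
Morris and Peres~\cite{MP} related the square-root boundary measure to the ordinary spectral gap with a logarithmic loss.
Lau and Tjowasi~\cite{LT} gave a proof by thresholding, and showed that the logarithm is necessary.
Proposition~\ref{graphs}(b) is an estimate of that known type, included for contrast.
At $p=1$, passing from unweighted pairs to unweighted triples raises the worst gap from $O(\sqrt{\log\kappa})$ to order $\sqrt\kappa$.

\section{Conclusion}

We have found the worst-case order of the integrality gap of the hypergraph $p$-normalized cut, and of the approximation ratio of thresholding, for every fixed $p\ge1$.
The two sources of loss balance at $p=4/3$, and this exponent gives the smallest worst-case order over all hypergraphs with $n$ nodes.

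These results concern cut values. They do not address classification error, or the cost of finding a global minimizer of $R_p$.
Theorem~\ref{upper} does apply to any nonconstant function, including the output of a local method.
It would be useful to identify classes of hypergraphs, for instance those with a large gap between consecutive eigenvalues, on which the loss is bounded independently of $n$.

\appendix

\section{Proof of Lemma~\ref{packing}}

In this section and the next, $C$ denotes a constant that depends only on $p$ and may change from line to line. We write
\[
\theta=p/2,\qquad x_{u,e}=f(u)-\bar f_e,\qquad T_u=\sum_{e\ni u}a_ex_{u,e}^2,\qquad S=S_p(f)=\sum_uT_u^\theta .
\]
For $0<\theta\le1$ and $y_1,\dots,y_k\ge0$ we repeatedly use
\begin{align}
\label{concave}
\Bigl(\sum_iy_i\Bigr)^\theta\le\sum_iy_i^\theta\le k^{1-\theta}\Bigl(\sum_iy_i\Bigr)^\theta .
\end{align}
Let $T(a,b]$ be the sum of $T_u$ over the nodes with $a<f(u)\le b$.
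We begin with an estimate for energy that is present on both sides of a point.

\begin{lemma}
\label{twosided}
For $0<\theta<1$ and $\ell\ge1$,
\[
\int_0^\infty\!\!\int_{\mathbb{R}}\min\bigl\{T(t-\ell\sigma,t],\ T(t,t+\sigma]\bigr\}^\theta\,\frac{dt\,d\sigma}{\sigma^2}
\le\frac{1+\ln(1+\ell)}{2-2^\theta}\,S .
\]
\end{lemma}
\begin{proof}
Put $\Psi(\sigma)=\sigma^{-1}\int T(t,t+\sigma]^\theta\,dt$. By Eq.~\eqref{concave}, $0\le\Psi\le S$.
For $y,z\ge0$ we have
\[
(2-2^\theta)\min\{y,z\}^\theta\le y^\theta+z^\theta-(y+z)^\theta,
\]
because the right side is nondecreasing in each variable.
We apply this to the two adjacent intervals and integrate in $t$. This gives
\[
\frac{2-2^\theta}{\sigma}\int\min\{\cdots\}^\theta dt
\le\bigl[\Psi(\sigma)-\Psi((\ell+1)\sigma)\bigr]+\ell\bigl[\Psi(\ell\sigma)-\Psi((\ell+1)\sigma)\bigr].
\]
As in the evaluation of Frullani's integral, for $0<a<b$ and $0<r<r'$,
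\[
\int_r^{r'}\bigl(\Psi(a\sigma)-\Psi(b\sigma)\bigr)\frac{d\sigma}{\sigma}
=\int_{ar}^{br}\Psi(\sigma)\frac{d\sigma}{\sigma}-\int_{ar'}^{br'}\Psi(\sigma)\frac{d\sigma}{\sigma}\le S\ln\frac ba .
\]
The two brackets therefore contribute at most $S\ln(\ell+1)$ and $S\ell\ln(1+1/\ell)\le S$.
Letting $r\to0$ and $r'\to\infty$ proves the lemma.
\end{proof}

Now let $1<p<2$.

{\bf Step 1: reduction to records.}
Call $(e,s)$ a {\it record} if $\nu_e(s)\ge1$ and $s\,\nu_e(s)^2\ge s'\nu_e(s')^2$ for all scales $s'\ge s$.
Let $\Pi_I^*$ be the part of $\Pi_I$ that comes from records.

If $\nu_e(s)\ge1$, choose $s'=2^is$ with $i\ge0$ to maximize $s'\nu_e(s')^2$.
Then $(e,s')$ is a record and $\pi_e(s)\le2^{-i}\pi_e(s')$.
Thus, for $I$ of scale $s$,
\[
\Pi_I\le\sum_{i\ge0}2^{-i}\Pi_{I,i},\qquad\text{where}\quad
\Pi_{I,i}=\sum_{\substack{e:\ \bar f_e\in I\\ (e,2^is)\text{ a record}}}\pi_e(2^is).
\]
An interval $I'$ of scale $2^is$ is the union of $2^i$ intervals $I$ of scale $s$, and their values $\Pi_{I,i}$ sum to $\Pi^*_{I'}$.
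By both parts of Eq.~\eqref{concave},
\begin{align}
\label{torecords}
\sum_I\Pi_I^\theta\le\sum_{i\ge0}2^{-i\theta}2^{i(1-\theta)}\sum_{I'}(\Pi_{I'}^*)^\theta\le C\sum_{I'}(\Pi_{I'}^*)^\theta,
\end{align}
since $1-2\theta=1-p<0$.

{\bf Step 2: the two sides of a record.}
Fix a record $(e,s)$, and put $\nu=\nu_e(s)$.
Since $\nu_e(2s)\le\nu/\sqrt2$, at least $\nu/4$ nodes of $e$ satisfy $s\le|x_{u,e}|<2s$.
Choose a set $P$ of at least $\nu/8$ of them on which $x_{u,e}$ has a constant sign. We call this the sign of the record.
We treat positive records below. Negative records are treated in the same way after reflecting the real line.

Because $\sum_{u\in e}x_{u,e}=0$, the negative deviations have total absolute value at least $\nu s/8$.
Divide the corresponding nodes into
\[
Q_0=\{u\in e:\ 0<-x_{u,e}<2s\},\qquad Q_j=\{u\in e:\ 2^js\le-x_{u,e}<2^{j+1}s\}\quad(j\ge1).
\]
As $\sum_{j\ge0}2^{-j/2}<4$, some $j$ satisfies $\sum_{u\in Q_j}|x_{u,e}|\ge2^{-j/2}\nu s/32$.
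Fix one such $j$, and call it the type of the record. Then
\begin{align}
\label{type}
\nu\ge2^{j/2}\qquad\text{and}\qquad\sum_{u\in Q_j}a_ex_{u,e}^2\ge2^{j/2-10}\,\pi_e(s).
\end{align}
For $j=0$, the first inequality is clear and the second is the Cauchy--Schwarz inequality with $|Q_0|\le\delta_e$.
For $j\ge1$, the first follows from the record property and $\nu_e(2^js)\ge1$.
The second follows from $|x_{u,e}|\ge2^js$ on $Q_j$ and $\pi_e(s)\le a_es^2\nu$.

A {\it class} $K=(I,j)$ consists of the positive records $(e,s)$ of type $j$ such that $s$ is the scale of $I$ and $\bar f_e\in I$.
For a nonempty class, let $\Pi_K$ be the sum of $\pi_e(s)$ over its records.
By Eqs.~\eqref{concave} and~\eqref{torecords}, it suffices to show that $\sum_K\Pi_K^\theta\le CS$.
Call $K$ {\it light} if, in each of its records, at least half of the nodes $u\in P$ have $T_u\le\Pi_K$. Otherwise call it {\it heavy}.

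{\bf Step 3: light classes.}
For a record in a light class,
\[
\pi_e(s)\le a_es^2\nu\le16\sum_{u\in P:\ T_u\le\Pi_K}a_ex_{u,e}^2 .
\]
We sum over the class and multiply by $\Pi_K^{\theta-1}$. Since $\theta<1$, we obtain
\[
\Pi_K^\theta\le16\sum_{(e,s)\in K}\ \sum_{u\in P}a_ex_{u,e}^2\,T_u^{\theta-1}.
\]
A pair $(u,e)$ occurs here for at most one record, because $|x_{u,e}|$ determines $s$.
The light classes therefore contribute at most $16\sum_uT_u^\theta=16S$.

{\bf Step 4: heavy classes.}
Let $K=(I,j)$ be heavy, where $I=[b,b+s/2)$. Consider any point of the rectangle
\[
\mathcal{R}_I=\{(t,\sigma):\ b+s/2<t<b+s,\quad 3s\le\sigma<6s\}.
\]
For every record of $K$, the values of $f$ on $P$ lie in $(t,t+\sigma]$, and those on $Q_j$ lie in $(t-2^j\sigma,t]$.
In some record of $K$, at least $\nu/16\ge2^{j/2-4}$ nodes of $P$ have $T_u>\Pi_K$.
Hence $T(t,t+\sigma]\ge2^{j/2-4}\Pi_K$.
The records of $K$ have distinct edges, so summing Eq.~\eqref{type} over them gives $T(t-2^j\sigma,t]\ge2^{j/2-10}\Pi_K$.

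The rectangles $\mathcal{R}_I$ are pairwise disjoint, and each has measure $1/12$ with respect to $dt\,d\sigma/\sigma^2$.
For fixed $j$, Lemma~\ref{twosided} with $\ell=2^j$ thus yields
\[
\sum_{I:\ (I,j)\text{ heavy}}\Pi_{(I,j)}^\theta\le C\,2^{-j\theta/2}(1+j)\,S .
\]
Summing over $j\ge0$ completes the proof of Lemma~\ref{packing}. \qed

\section{Proof of Theorem~\ref{upper}}

{\bf Step 1: a measure on thresholds.}
Add a constant to $f$ so that each of $\{f>0\}$ and $\{f<0\}$ has mass at most $m(V)/2$.
Put $A_t=\{f>t\}$ for $t>0$, and $A_t=\{f<t\}$ for $t<0$.
Call $t\ne0$ {\it good} if
\begin{align}
\label{good}
\#\{v:\ |f(v)-t|\le r\}\le\frac{24\,n\,r}{|t|}\qquad\text{for all }r>0.
\end{align}
A good threshold is not a value of $f$.
Let $\omega$ be the measure $|t|^{p-1}dt$ restricted to the good thresholds.

We use the Hardy--Littlewood maximal inequality~\cite[Theorem 7.4]{R}.
It states that for a finite measure $\mu$ on $\mathbb{R}$ and $\alpha>0$, the centers of the intervals $J$ with $\mu(J)>\alpha|J|$ form a set of Lebesgue measure at most $3\mu(\mathbb{R})/\alpha$.
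Let $\mu$ count the values of $f$ with multiplicity, and let $h>0$.
If $t\in[h,2h]$ is not good, it is the center of an interval $J$ with $\mu(J)>6n|J|/h$.
Hence the good points of $[h,2h]$ have Lebesgue measure at least $h/2$. The same holds for $[-2h,-h]$.
Taking $h=|f(v)|/2$ for each $v$ with $f(v)\ne0$, we get
\[
\int m(A_t)\,d\omega(t)\ge2^{-p-1}\sum_vm(v)|f(v)|^p\ge2^{-p-1}\var_p(f).
\]
Write $\Gamma=\Gamma_p(n,\kappa)$. We shall prove that
\begin{align}
\label{goal}
\int S_p(\one_{A_t})\,d\omega(t)\le C\,\Gamma S .
\end{align}
It then follows that some nonempty $A_t$ has $S_p(\one_{A_t})/m(A_t)\le C\Gamma R_p(f)$.
Since $m(A_t)\le m(V)/2$, Eq.~\eqref{varset} gives the first claim of the theorem.
The second follows by taking $f$ to be a second $p$-eigenvector and using $\lambda_p\le N_p^*$.

{\bf Step 2: assigning pairs to nodes.}
Let $\chi_{uv}(t)$ be the indicator that $t$ lies strictly between $f(u)$ and $f(v)$.
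For good $t$, Eq.~\eqref{energy} gives
\[
S_p(\one_{A_t})=\sum_vY_v(t)^\theta,\qquad
Y_v=\sum_{e\ni v}a_e\rho_{v,e}^2,\qquad
\rho_{v,e}=\frac1{\delta_e}\sum_{u\in e}\chi_{uv}\in[0,1].
\]
For $u\ne v$, let $b_{uv}$ be the sum of $a_e/\delta_e$ over the edges $e\ni u,v$ with $|x_{u,e}|\ge|x_{v,e}|$.
Put $\varepsilon_{uv}=b_{uv}(f(u)-f(v))^2$.
On each such edge we have $|f(u)-f(v)|\le2|x_{u,e}|$. Together with $\rho_{v,e}^2\le\rho_{v,e}$, this gives
\begin{align}
\label{charge}
Y_v\le\sum_{u\ne v}(b_{uv}+b_{vu})\chi_{uv},\qquad\qquad\sum_{v\ne u}\varepsilon_{uv}\le4T_u .
\end{align}
Number the nodes $1,\dots,n$ in nondecreasing order of $f$.
If $t$ is good and $\chi_{uv}(t)=1$, then Eq.~\eqref{good} with $r=|f(u)-f(v)|$ gives $|t|\le24nr/|u-v|$. Therefore
\begin{align}
\label{frostman}
\int\chi_{uv}\,d\omega\le\Bigl(\frac{24n}{|u-v|}\Bigr)^{p-1}|f(u)-f(v)|^p .
\end{align}

{\bf Step 3: the case $p\ge2$.}
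Minkowski's inequality in $L^\theta(\omega)$, with Eqs.~\eqref{charge} and~\eqref{frostman}, gives
\[
\int Y_v^\theta\,d\omega\le Cn^{p-1}\Bigl(\sum_{u\ne v}\frac{\varepsilon_{uv}+\varepsilon_{vu}}{|u-v|^{2-2/p}}\Bigr)^\theta .
\]
For $p=2$, the sum of the parentheses over $v$ is at most $8S$ by Eq.~\eqref{charge}.
For $p>2$, each parenthesis is at most $4T_v+4\sum_{u\ne v}T_u|u-v|^{-(2-2/p)}$.
The kernel is summable, so convolution with it is bounded on $\ell^\theta$.
In both cases we obtain Eq.~\eqref{goal}. From now on, let $1\le p<2$.

{\bf Step 4: far thresholds.}
Put $\eta=\bar\kappa/(2n)\le1/2$.
For $p>1$, say that $t$ is {\it far} from $v$ if $|f(v)-t|\ge\eta|t|$, and {\it near} $v$ otherwise.
For $p=1$, declare every $t$ to be far from every node.
Let $\Omega_v$ be the set of thresholds far from $v$. Then
\begin{align}
\label{far}
\int_{\Omega_v}\chi_{uv}\,d\omega\le\eta^{1-p}|f(u)-f(v)|^p .
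\end{align}
This is immediate for $p=1$. For $p>1$, it holds because $|t|\le|f(u)-f(v)|/\eta$ wherever the integrand is nonzero.

We use Eq.~\eqref{far} in two ways. First, by Eqs.~\eqref{concave} and~\eqref{charge},
\[
\sum_v\int_{\Omega_v}Y_v^\theta\,d\omega\le2\eta^{1-p}\sum_u\sum_{v\ne u}\varepsilon_{uv}^\theta\le C\eta^{1-p}n^{1-\theta}S .
\]
Second, we have $Y_v^\theta\le\sum_{e\ni v}a_e^\theta\rho_{v,e}^p\le\sum_{e\ni v}a_e^\theta\rho_{v,e}$. Hence
\[
\sum_v\int_{\Omega_v}Y_v^\theta\,d\omega
\le\eta^{1-p}\sum_e\frac{a_e^\theta}{\delta_e}\sum_{u,v\in e}|f(u)-f(v)|^p
\le2^p\eta^{1-p}\sum_u\sum_{e\ni u}(a_ex_{u,e}^2)^\theta
\le2^p\eta^{1-p}\kappa^{1-\theta}S .
\]
The smaller of the two bounds is at most $Cn^{p-1}\bar\kappa^{\,2-3p/2}S\le C\Gamma S$.
This finishes the case $p=1$.

{\bf Step 5: near thresholds.}
Let $1<p<2$, and let $t$ be good and near $v$.
Let $s=s(v,t)$ be the power of $2$ with $2s\le|f(v)-t|<4s$.
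Write $Y_v=Y_v'+Y_v''$, where $Y_v'$ collects the edges with $|x_{v,e}|>s$ and $Y_v''$ the others.
By Eq.~\eqref{concave}, we may bound the two parts separately.

For the first part, $Y_v'\le T_v/s^2\le16T_v/|f(v)-t|^2$.
Nearness gives $\frac23|f(v)|\le|t|\le2|f(v)|$.
Goodness gives $|f(v)-t|\ge|t|/(24n)\ge|f(v)|/(36n)$.
Thus
\[
\int_{t\text{ near }v}(Y_v')^\theta\,d\omega\le C\,T_v^\theta\,|f(v)|^{p-1}\int_{|f(v)|/(36n)}^\infty r^{-p}\,dr\le Cn^{p-1}T_v^\theta .
\]
If $f(v)=0$, no threshold is near $v$. The sum over $v$ is at most $C\Gamma S$.

For the second part, fix a good $t$ and a scale $s$.
Let $U$ be the set of nodes $v$ such that $t$ is near $v$ and $s(v,t)=s$, and suppose that $k=|U|\ge1$.
Eq.~\eqref{good} and the inequality $2s<\eta|t|$ give
\begin{align}
\label{kbound}
k\le\frac{96\,n\,s}{|t|}\le24\bar\kappa .
\end{align}
Let $v\in U$, and let $e$ be an edge counted in $Y_v''$. Then $|\bar f_e-t|\le5s$.
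Every $u\in e$ on the other side of $t$ has $|f(u)-f(v)|\ge2s$, and hence $|x_{u,e}|\ge s$.
It follows that $\rho_{v,e}\le\nu_e(s)/\delta_e$.
An edge is counted for at most $\delta_e$ nodes of $U$, so
\[
\sum_{v\in U}Y_v''\le s^{-2}\sum_{I\in\mathcal{I}(t,s)}\Pi_I,
\]
where $\mathcal{I}(t,s)$ is the set of dyadic intervals of scale $s$ within distance $5s$ of $t$.
By Eqs.~\eqref{concave} and~\eqref{kbound},
\[
|t|^{p-1}\sum_{v\in U}(Y_v'')^\theta
\le\Bigl(\frac{96ns}{k}\Bigr)^{p-1}k^{1-\theta}s^{-p}\sum_{I\in\mathcal{I}(t,s)}\Pi_I^\theta
\le\frac{C\,\Gamma}{s}\sum_{I\in\mathcal{I}(t,s)}\Pi_I^\theta .
\]
The last step uses that $n^{p-1}k^{2-3p/2}\le C\Gamma$ for $1\le k\le24\bar\kappa$.

We now sum over $s$ and integrate with respect to $dt$.
An interval of scale $s$ belongs to $\mathcal{I}(t,s)$ for a set of $t$ of length at most $11s$.
The total is therefore at most $C\Gamma\sum_I\Pi_I^\theta$, which is at most $C\Gamma S$ by Lemma~\ref{packing}.
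This proves Eq.~\eqref{goal}. \qed

\section{Proof of Theorem~\ref{lower}}

Let $n$ be the number of nodes of $H_{L,k}$. We first show that every cut $A$ satisfies
\begin{align}
\label{cutcost}
S_p(\one_A)\ge6^{-p/2}\max\{k,k^{p/2}\}.
\end{align}
By Eq.~\eqref{small}, a cut edge contributes at least $1/6$ to the squared gradient norm of each of its nodes.
It is thus enough to find $k$ cut edges that share a node and together contain at least $k$ nodes.

If $A$ splits a block, one part of the block has at least $k+1$ nodes. Any node of the other part is adjacent to at least $k$ of them.
If $A$ splits no block, then by connectivity it cuts an edge of some book. All pages of that book are on the same side, so all its $k$ edges are cut.
This proves Eq.~\eqref{cutcost}.
Since $\var_p(\one_A)\le m(V)=n(2k)^{p/2}$, we obtain
\[
N_p^*\ge12^{-p/2}\max\{1,k^{1-p/2}\}/n .
\]

Next define $f_0(h_i)=i$, $f_0=0$ on $B_0$, $f_0=L$ on $B_{L+1}$, and $f_0=i-\frac12$ on $B_i$ for $1\le i\le L$.
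Only the hubs have nonzero gradient.
A triple contributes $3/8$ to the squared gradient norm of each of its hubs, so $S_p(f_0)\le(L+1)k^{p/2}\le2Lk^{p/2}$.

At least a quarter of the blocks have $f_0\le L/4$, and at least a quarter have $f_0\ge3L/4$.
The blocks contain at least $5n/6$ nodes, so each of these two groups has at least $n/5$ nodes.
Any constant is at distance at least $L/4$ from all values in one of the groups.
Hence $\var_p(f_0)\ge(2k)^{p/2}(n/5)(L/4)^p$, and
\begin{align}
\label{test}
\lambda_p\le40^pL^{1-p}/n .
\end{align}
Dividing the two bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{round}}

Let $V_1$ and $V_2$ be the node sets of the two copies, each of size $n$, and put $\epsilon=M/L\le1$.
All degrees lie in $[2k,3k]$.
If we use $f_0$ on both copies, the new edges contribute no energy.
The computation that gave Eq.~\eqref{test} then shows that
\begin{align}
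\label{test2}
\lambda_p\le40^pL^{1-p}/n\le40^pL^{-p}/k .
\end{align}

We claim that neither $V_1$ nor $V_2$ is a threshold cut of a second $p$-eigenvector.
Suppose that one of them is a threshold cut of a nonconstant $f$.
After a shift and possibly a change of sign, $f\ge0$ on $V_1$ and $f\le0$ on $V_2$.
Write $g(v)=\|\nabla f(v)\|$.
For a hub $h$, the edge to its copy gives
\begin{align}
\label{hub}
\sqrt k\,|f(h)|\le\sqrt2\,g(h)/\epsilon .
\end{align}
Now let $u$ be a node of a block. Let $h$ and $h^*$ be the hubs of its book, with $h=h^*$ for an end block, and put $\zeta=2f(h)-f(h^*)$.
At least $k-1\ge k/2$ pages $v$ of the block are equal or adjacent to $u$.
Summing over these pages, Eq.~\eqref{small} gives
\[
\sum_v(f(u)-f(v))^2\le2g(u)^2,\qquad\sum_v(f(v)-\zeta)^2\le6g(h)^2 .
\]
By the triangle inequality in $\ell^2$, we have $\sqrt{k/2}\,|f(u)-\zeta|\le\sqrt2\,g(u)+\sqrt6\,g(h)$.
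Combining this with Eq.~\eqref{hub},
\[
\sqrt k\,|f(u)|\le7\epsilon^{-1}\bigl(g(u)+g(h)+g(h^*)\bigr).
\]
We take $p$-th powers of this inequality and of Eq.~\eqref{hub}, and sum over all nodes.
Each hub occurs $O(k)$ times. Hence
\[
\var_p(f)\le(3k)^{p/2}\sum_v|f(v)|^p\le C_0^p\,\epsilon^{-p}\,k\,S_p(f),
\]
where $C_0\ge1$ is an absolute constant that does not depend on $M$.
Thus $R_p(f)\ge(M/C_0)^pL^{-p}/k$.
Fix an integer $M>40C_0$. Then $R_p(f)>\lambda_p$ by Eq.~\eqref{test2}, which proves the claim.

Consequently, a threshold cut $A$ of a second $p$-eigenvector splits one of the two copies.
Adding edges does not decrease gradient norms of a given $f$, so Eq.~\eqref{cutcost} applies with exponent $q$.
The total mass for that exponent is at most $2n(3k)^{q/2}$. Therefore
\[
N_q(A)\ge18^{-q/2}\max\{1,k^{1-q/2}\}/(2n).
\]
On the other hand, Eq.~\eqref{varset} gives
\[
N_q^*\le N_q(V_1)\le\frac{2(L+1)(k\epsilon^2/2)^{q/2}}{2^{1-q}\,n\,(2k)^{q/2}}=\frac{(L+1)\epsilon^q}{n}\le\frac{2M^qL^{1-q}}{n}.
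\]
Dividing the two bounds proves the theorem. \qed

\section{Proof of Proposition~\ref{graphs}}

(a) In this part, $c$ and $C$ are absolute constants.
Take nodes $u_j,u_j',z_j$ for $1\le j\le k$, and let $W=k^44^{k+1}$. The edges and their weights are
\[
w(u_j,z_i)=4^j\ \text{ for all }i,j,\qquad w(u_j,u_j')=k^44^j,\qquad w(z_i,z_{i+1})=W\ \text{ for }i<k.
\]
Then $m(u_j')=k^{2p}2^{jp}$, $m(u_j)\le2m(u_j')$, $m(z_j)\ge m(u_j')$ and $m(V)\le CkW^{p/2}$.

Let $f=2^{-j}$ on $u_j$ and $u_j'$, and let $f=0$ on $Z=\{z_1,\dots,z_k\}$. Then $S_p(f)=2k(k/2)^{p/2}$.
For any choice of center, the pair $u_j',z_j$ contributes at least $2^{1-p}k^{2p}$ to the sum defining $\var_p(f)$.
Hence $\lambda_p\le Ck^{p/2-2p}$.

If a cut $A$ splits $Z$, it cuts an edge of weight $W$, so $N_p(A)\ge c/k\ge ck^{1-2p}$.
Otherwise, after passing to the complement if necessary, $A$ is disjoint from $Z$.
Let $j$ be the largest index such that $A$ meets $\{u_j,u_j'\}$. Then $\var_p(\one_A)\le m(A)\le Ck^{2p}2^{jp}$.
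If $u_j\in A$, each of the $k$ nodes of $Z$ has squared gradient norm at least $4^j/2$.
If $u_j\notin A$, the edge $\{u_j,u_j'\}$ is cut.
In both cases $S_p(\one_A)\ge ck2^{jp}$.
Thus $N_p^*\ge ck^{1-2p}$, and the gap is at least $ck^{1-p/2}$.

(b) We use Steps 1 and 2 of the proof of Theorem~\ref{upper}. Here $Y_v=\frac12\sum_{u\sim v}\chi_{uv}$.
List the neighbors with $f(u)>f(v)$ as $u_1,u_2,\dots$ in nonincreasing order of $f$.
A threshold $t>f(v)$ separates an initial segment of this list from $v$.
Since $j^\theta\le\sum_{i\le j}i^{\theta-1}$, we have $Y_v(t)^\theta\le\sum_ii^{\theta-1}\chi_{u_iv}(t)$.
By Eq.~\eqref{frostman} and H\"older's inequality,
\[
\int_{t>f(v)}Y_v^\theta\,d\omega\le C_pn^{p-1}\sum_ii^{\theta-1}|f(u_i)-f(v)|^p\le C_pn^{p-1}(1+\ln\kappa)^{1-\theta}(2T_v)^\theta .
\]
The thresholds below $f(v)$ are symmetric.
Summing over $v$ gives Eq.~\eqref{goal} with $n^{p-1}(1+\ln\kappa)^{1-\theta}$ in place of $\Gamma$, and the claim follows as before. \qed

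\section{Proof of Corollary~\ref{best}}

The function $\Gamma_p(n,\kappa)$ is nondecreasing in $n$, and we have $\Gamma_1(n,\kappa)\le\sqrt\kappa$ and $\Gamma_{4/3}(n,\kappa)=n^{1/3}$.
All the upper bounds therefore follow from Theorem~\ref{upper}.

For the lower bounds, take an even $k$ with $2\le k\le\min\{(\kappa-1)/2,\ n/(18M)\}$, and put $L=\lfloor n/(18k)\rfloor$.
Then $L\ge M$ and $L\ge n/(36k)$, and both $H_{L,k}$ and $H'_{L,k}$ belong to $\mathcal{G}(n,\kappa)$.
By Theorem~\ref{lower}, and by Theorem~\ref{round} with $q=p$, there is an absolute constant $c_0\in(0,1]$ such that
\begin{align}
\label{both}
\min\bigl\{\gap_p(H_{L,k}),\ \ratio_p(H'_{L,k})\bigr\}\ge c_0^p\,L^{p-1}\max\{1,k^{1-p/2}\}\qquad\text{for all }p\ge1.
\end{align}

(a) For $p\ge4/3$, take $k=2$. For $p<4/3$, take the largest admissible $k$, which is of order $\bar\kappa$.
In both cases the right side of Eq.~\eqref{both} has order $\Gamma_p(n,\kappa)$.

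(b) Take the largest even $k\le\min\{(\kappa-1)/2,\ n^{2/3}\}$.
For large $n$ it is admissible, and $L\ge n^{1/3}/36\ge\max\{\sqrt k/36,\ 1/c_0\}$.
For $1\le p\le2$, the right side of Eq.~\eqref{both} is at least
\[
c_0^2\,(\sqrt k/36)^{p-1}k^{1-p/2}\ge c_0^2\sqrt k/36 .
\]
For $p\ge2$, it equals $c_0^2L(c_0L)^{p-2}\ge c_0^2\sqrt k/36$.
The two hypergraphs do not depend on $p$, and $\sqrt k$ has order $\min\{\sqrt\kappa,n^{1/3}\}$.
This proves the first inequality. The middle inequality holds for any function of $G$ and $p$.

(c) Apply Theorem~\ref{round} to $H'_{L,2}$ with $L=\lfloor n/36\rfloor$ and $q=2$. \qed

\end{document}
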